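# Flattened Preconditioning: The Optimal Number of PCG Iterations for Parallel Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel trajectory optimizers solve block tridiagonal systems by the preconditioned conjugate gradient (PCG) method, with a preconditioner stored as one sparse symmetric matrix. For the symmetric stair preconditioner, the iteration count grows linearly in the number $N$ of knot points as the time step is refined. We determine how few iterations are possible when the sparsity pattern is free. For every positive definite block tridiagonal matrix and every exit tolerance, we construct a positive definite preconditioner with at most $2N$ nonzero blocks, against $3N-2$ for the stair, for which PCG needs $O(\alpha(N))$ iterations in exact arithmetic. Here $\alpha$ is the inverse Ackermann function, and the implied constant is absolute. We prove matching upper and lower bounds for every larger memory budget. The gain comes entirely from clustering, since no pattern of linear size reduces the condition number below order $N^2$. A simpler variant has boundedly many blocks per row, uses no problem data, has condition number $O(N^{2+\eta})$, and needs $O(\log N)$ iterations per digit.

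## I. Introduction

Each step of a direct trajectory optimizer solves a positive definite block tridiagonal system. GPU solvers such as MPCGPU [2] use PCG with an explicitly stored approximate inverse, so that an iteration consists of two sparse matrix-vector products and some vector operations. Bu and Plancher [1] designed the symmetric stair preconditioner for this setting. They pointed to a tradeoff between the accuracy and the memory of a preconditioner, and asked for bounds on the number of PCG iterations under different preconditioners and exit tolerances.

We answer this question for the class of all explicit sparse preconditioners. The table gives the iteration counts at a fixed tolerance, for a fixed time horizon divided into $N$ knot points. The function $\alpha_s$ is an inverse Ackermann function, defined in Section II-D.

| Preconditioner | PCG iterations |
|---|---|
| Symmetric stair, with $3N-2$ blocks | $\Theta(N)$ |
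| Best with $s$ blocks per row, $s$ above an absolute constant | $\Theta(1+\log N/\log s)$ |
| Best with $sN$ blocks in total, $s\ge3$ | $\Theta(\alpha_s(N))$ |

The main result is the upper bound in the last two rows (Theorem 4.5). It holds for every positive definite block tridiagonal matrix, with a constant independent of the block size, the conditioning and the tolerance. Its proof *flattens* a multilevel solver into a single matrix of the original dimension. Some of the existing unknowns hold the solver's intermediate values, and the preconditioned spectrum splits into a few widely separated clusters. Theorem 5.3 gives the lower bounds. It also shows that the stair already has the optimal order of condition number for its memory, so minimizing the condition number cannot reveal this improvement.

These are complexity results in exact arithmetic. The construction in Theorem 4.5 has large constants and a wide range of scales. Theorem 3.2 gives a much milder version with logarithmically many iterations.

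## II. Background and Related Work

Throughout, $S$ is symmetric positive definite (SPD) and block tridiagonal, with $N$ diagonal blocks of size $n\times n$. We call the block indices *knots*. A *preconditioner* is an SPD matrix $M$ applied by multiplication, written $\Phi^{-1}$ in [1]. Sparsity is always counted in $n\times n$ blocks. We write $|x|$ for the Euclidean norm and $|x|_S^2=x^TSx$.

### A. Direct Trajectory Optimization

Eliminating the states and controls from the KKT system leaves a system $S\lambda=\gamma$ for the multipliers [1], [2]. Number the knots backward in time and put $\lambda_0=0$. With dynamics Jacobians $A_i,B_i$ and cost Hessians $Q_i,R_i$,

$$
\lambda^TS\lambda=\sum_{i=1}^N\Big(|\lambda_i-A_i^T\lambda_{i-1}|^2_{Q_i^{-1}}+|B_i^T\lambda_{i-1}|^2_{R_i^{-1}}\Big). \tag{1}
$$

Define $\Delta=\Delta_N$ by $\lambda^T\Delta\lambda=\sum_{i=1}^N|\lambda_i-\lambda_{i-1}|^2$. We call $S$ *$K$-regular* if $a\Delta\preceq S\preceq Ka\Delta$ for some $a>0$. Refining the time step $h$ on a fixed horizon keeps $K$ bounded.

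**Lemma 2.1.** *Suppose that, up to a common scalar factor, all $Q_i$ and $R_i$ have eigenvalues in $[1/\beta,\beta]$. Suppose also that $\|A_i-I\|\le\beta h$, $\|B_i\|\le\beta h$ and $Nh\le\beta$. Then $S$ is $K$-regular with $K$ depending only on $\beta$.*

*Proof.* Put $u_i=\lambda_i-\lambda_{i-1}$ and $u_i'=\lambda_i-A_i^T\lambda_{i-1}$. Solving these recurrences gives $|\lambda|\le N|u|$ and $|\lambda|\le Ne^{\beta^2}|u'|$. Since $|u-u'|\le\beta h|\lambda|$, we obtain $|u'|\le(1+\beta^2)|u|$ and $|u|\le(1+\beta^2e^{\beta^2})|u'|$. The vector $(B_i^T\lambda_{i-1})_i$ has norm at most $\beta^2|u|$. Substituting in (1) proves the claim. ∎

### B. Parallel Iterative Solvers

For $0<\varepsilon\le1/2$, let $\operatorname{it}(M,S,\varepsilon)$ be the least number of PCG iterations that reduces the $S$-norm of every initial error by the factor $\varepsilon$. The classical polynomial bound for PCG is sharp [4]. That is, $\operatorname{it}(M,S,\varepsilon)\le k$ if and only if some polynomial $p$ satisfies

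$$
\deg p\le k,\qquad p(0)=1,\qquad |p|\le\varepsilon\ \text{ on the spectrum of } MS. \tag{2}
$$

It is well known that clustered spectra admit such polynomials of low degree [5], [6]. Our task is to produce the clusters with a sparse $M$.

The eigenvalues of $MS$ are those of the form $r^TMr$ relative to the form $r^TS^{-1}r$. We will often use the following *comparison principle*, a consequence of the Courant–Fischer theorem. If each form changes by a factor in $[1/C,C]$, then each ordered eigenvalue changes by a factor in $[1/C^2,C^2]$.

### C. Parallel Preconditioners

If $D$ is the block diagonal of $S$, the symmetric stair preconditioner equals $2D^{-1}-D^{-1}SD^{-1}$. Its preconditioned eigenvalues are $\mu(2-\mu)$, where $\mu$ runs over the spectrum of $D^{-1}S$, which is symmetric about $1$. For $K$-regular $S$ we have $\mu\ge1/(2KN^2)$. The stair therefore gives condition number at most $2KN^2$, and $O(\sqrt K N\log(1/\varepsilon))$ iterations.

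The closest later work is by Yang, Ohtsuka, Plancher and Jones [3]. They optimize clustering within a family of polynomial stair preconditioners and obtain about $Nn/2$ distinct eigenvalues. Their preconditioners are banded, so they are subject to the locality limitation studied in [7].

Cyclic reduction and parallel Cholesky factorization [8], [9], multilevel methods [10], [11], and approximate inverse chains [12] escape this limitation by applying a growing number of sparse operators in succession. The two-eigenvalue preconditioner of [13] likewise requires block substitutions. We allow only one fixed sparse matrix.

Griebel [14] places all levels of a multilevel method in one vector by enlarging the linear system, whereas we leave the system unchanged. The idea of encoding a circuit by penalty terms and reading its output from the low end of the spectrum comes from Hamiltonian complexity [15].

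### D. Shallow Circuits

For integers $j\ge1$ and $x\ge0$, let $\mathcal A_1(x)=2^x$, and let $\mathcal A_{j+1}(x)$ be the result of applying $\mathcal A_j$ to $1$ a total of $x$ times. For integers $s\ge3$ put

$$
\alpha_s(N)=\min\{j\ge1:\mathcal A_j(s)\ge N\},\qquad \alpha=\alpha_3 .
$$

For example, $\alpha(N)\le3$ for $N\le65536$. These functions $\mathcal A_j(x)$ are nondecreasing in both arguments, and for $x\ge1$,

$$
\mathcal A_j(x)\ge2\mathcal A_j(x-1),\qquad
\mathcal A_{j+1}(x)=\mathcal A_j(\mathcal A_{j+1}(x-1))\ge\mathcal A_j(2^{x-1}). \tag{3}
$$

This hierarchy governs size–depth tradeoffs for prefix computations [16], [17] and superconcentrators [18]. Lemma 4.2 adapts the recursion of [16], [17]. Lemma 5.2 is a matrix form of the degree-threshold argument of [18]–[20].

## III. Flattened Preconditioners

In this section we make room inside the system for auxiliary variables. We then use them to flatten a multilevel method into one matrix.

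### A. Elimination

Let $\Gamma$ be a set of $m$ knots. Its complement splits into maximal intervals, which we call *segments*. Let $E$ map values on $\Gamma$ to their extension of least $S$-norm. Each block row of $E$ has at most two nonzero blocks, belonging to the nearest knots of $\Gamma$.

The Schur complement $\Sigma=E^TSE$ is block tridiagonal. The range of $E$ and the spaces of vectors supported on the individual segments are mutually $S$-orthogonal. Let $Z$ consist of the columns of $S_{JJ}^{-1/2}$ for each segment $J$, extended by zero, followed by the columns of $E$. Then $Z^TSZ=I\oplus\Sigma$.

We write vectors in the new coordinates as $(u,c)$, and call the $N-m$ blocks of $u$ *slots*.

**Lemma 3.1.** *Suppose every segment has fewer than $w$ knots. Let $\widehat M$ be SPD and put $M=Z\widehat MZ^T$. Then the eigenvalues of $MS$ are those of $\widehat M$ relative to*

$$
|u|^2+|c|^2_{\Sigma^{-1}}. \tag{4}
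$$

*Passing from $\widehat M$ to $M$ multiplies the number of nonzero blocks, and the largest number in a row, by at most $4w^2$.*

*Proof.* We have $Z^{-1}MSZ=\widehat M(I\oplus\Sigma)$. Every block row and block column of $Z$ has at most $2w$ nonzero blocks. ∎

### B. A Preconditioner with Two Clusters

**Theorem 3.2.** *For every $\eta>0$ and $N\ge2$ there is a scalar SPD matrix $M_N$, with $O(1)$ nonzeros per row, that has the following property. If $S$ is $K$-regular and $M=M_N\otimes I_n$, then up to scaling*

$$
\operatorname{spec}(MS)\subset[\sigma/C,\,C\sigma]\cup[1/C,\,C],\qquad \sigma=N^{-2-\eta},
$$

*where $C$ depends only on $K$ and $\eta$. Consequently $\operatorname{it}(M,S,\varepsilon)=O_{K,\eta}(\log N\log(1/\varepsilon))$.*

*Proof.* By the comparison principle we may take $n=1$ and $S=\Delta_N$. Choose $m=2^d$ with $N/4<m\le N/2$. Write $N$ as a sum of $m$ integers from $\{2,3,4\}$, and let $\Gamma$ be the set of partial sums. Then $\Delta_m/4\preceq\Sigma\preceq\Delta_m/2$.

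For even $k$, eliminating the odd knots of $\Delta_k$ gives

$$
c^T\Delta_k^{-1}c=\tfrac12\sum_{i\text{ odd}}c_i^2+4\,(Pc)^T\Delta_{k/2}^{-1}(Pc),
$$

where $\sqrt2P^T$ is linear interpolation. The interpolation matrix has row sums at most $1$ and column sums at most $2$, so $\|P\|\le1$. Iterating gives the hierarchical basis identity [10]

$$
c^T\Delta_m^{-1}c=\sum_{l=0}^d4^l\,|W_lP_l\cdots P_1c|^2, \tag{5}
$$

with sparse contractions $P_l$ and diagonal contractions $W_l$.

There are at least $m$ slots. Use $m-1$ of them for vectors $y_l\in\mathbb R^{m/2^l}$, $1\le l\le d$, and call the remaining slots $v$. Put $y_0=c$ and $\rho=2^{-\eta/2}$. Define $\widehat M$ by the quadratic form

$$
|v|^2+\sum_{l=1}^d|y_l-\rho P_ly_{l-1}|^2+\sum_{l=0}^d(\rho/2)^{2(d-l)}|W_ly_l|^2. \tag{6}
$$

Each scalar square involves $O(1)$ variables, and each variable occurs in $O(1)$ squares. By Lemma 3.1, $M_N=Z\widehat MZ^T$ has $O(1)$ nonzeros per row.

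Write $y_l=y_l^*+e_l$, where $y_l^*=\rho^lP_l\cdots P_1c$ and $e_0=0$. The first sum in (6) lies between $(1-\rho)^2|e|^2$ and $4|e|^2$. The second sum is $|Gy^*+Ge|^2$ for a contraction $G$, and (5) gives

$$
|Gy^*|^2=(\rho/2)^{2d}\,c^T\Delta_m^{-1}c=m^{-2-\eta}\,c^T\Delta_m^{-1}c .
$$

Up to factors depending only on $\eta$, the form (6) therefore equals $|v|^2+|e|^2+\sigma|c|^2_{\Sigma^{-1}}$.

Also $|y^*|\le|c|/(1-\rho)$ and $\Sigma\preceq2I$. Hence, up to such factors, (4) equals $|v|^2+|e|^2+|c|^2_{\Sigma^{-1}}$. The comparison principle now gives the two intervals.

Finally, take

$$
p(x)=\Big(1-\frac{x}{C\sigma}\Big)^{j}\Big(1-\frac xC\Big)^{j'},
$$

with $j=\lceil C^2\ln(1/\varepsilon)\rceil$ and $j'=\lceil C^2\ln(\sigma^{-j}/\varepsilon)\rceil$. On the lower interval $|p|\le e^{-j/C^2}\le\varepsilon$. On the upper interval $|p|\le\sigma^{-j}e^{-j'/C^2}\le\varepsilon$. The iteration bound follows from (2). ∎

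This preconditioner depends on neither the problem data nor the tolerance. Perturbing $M$ or $S$ by constant factors in the semidefinite order changes only the constants.

## IV. The Optimal Flattened Preconditioner

In this section we treat arbitrary $S$ and reach the optimal iteration count. Flattening a shallower solver meets an obstacle. Shallow solvers form long sums, and a penalty such as $|y-\sum_{i\le\varphi}x_i|^2$ costs about $\varphi^2$ blocks. Sending one value to many places is cheap, however. We therefore encode only the half of a solver that distributes values, and arrange for the small eigenvalues to supply the other half.

Scale $S$ so that its spectrum lies in $[1/\kappa,1]$, where $\kappa=\kappa(S)$. A *chain* is a symmetric block tridiagonal matrix with spectrum in this interval. The Schur complements of a chain, and its principal submatrices on segments, are again chains.

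### A. Networks with Small Fan-In

A *network* for a chain $T$ with $m$ knots is a directed acyclic graph with the following data.

- It has $m$ inputs, carrying $f_1,\dots,f_m\in\mathbb R^n$.
- Every other node $g$ is a *gate*, carrying $y_g=\sum_{u\to g}C_{gu}y_u$, where $\|C_{gu}\|\le\sqrt\kappa$.
- It has $m$ distinct *output* gates with no outgoing wires. They carry $z=Hf$, where $H^TTH=I$.

Its *depth* is the length of a longest path. Its *cost* is the sum of the squares of the fan-ins of its gates. We use two constructions.

*Direct network.* Let $\Gamma$ be the middle knot, with extension $E$ and Schur complement $T_\Gamma$. Take $ET_\Gamma^{-1/2}$ as one block column of $H$, and recurse on the two segments. Then $H^TTH=I$, so $\|H\|\le\sqrt\kappa$. Each row of $H$ has at most $\log_2m+1$ nonzero blocks. This gives a network of depth one with that fan-in.

*Gluing.* Suppose we have networks for a Schur complement $T_\Gamma$ and for all segments. Add one new output at each knot of $\Gamma$, copying the corresponding output of the network for $T_\Gamma$. To each segment output add the at most two wires that supply its block of $Ez_\Gamma$. The orthogonality in Section III-A shows that the resulting $H$ satisfies $H^TTH=I$. The coefficient bound holds because $E^TTE\preceq I$. Gluing raises the fan-in of a segment output by at most two. The new depth is at most the larger of the segment depths and one plus the depth for $T_\Gamma$.

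**Lemma 4.1.** *Suppose every chain with at most $m_0$ knots has a network of depth at most $d$ and cost at most $b$ per knot, where $b\ge2$ is an integer. Then every such chain has a network of depth at most $d+1$ and cost at most $(\log_2b+3)^2+1$ per knot.*

*Proof.* Let $\Gamma$ be the multiples of $b$. Glue the given network for $T_\Gamma$ to direct networks on the segments. For a chain with $m$ knots, the former costs at most $b\lfloor m/b\rfloor\le m$. The other gates are the $m$ outputs, each of fan-in at most $\log_2b+3$. ∎

**Lemma 4.2.** *For $j,x\ge1$, every chain with $m\le\mathcal A_j(x)$ knots has a network of depth at most $2j-1$ and cost at most $128x^2m$.*

*Proof.* For $j=1$ use the direct network. Assume the claim for $j$ and all $x$. We show by induction on $x$ that, for $m\le\mathcal A_{j+1}(x)$, there is a network with the following three properties:

- its depth is at most $2j+1$;
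- its outputs have fan-in at most $2x$;
- its other gates have total cost at most $73xm$.

This suffices because $4x^2+73x\le128x^2$.

For $x=1$ we have $m\le2$, and the direct network works. For $x\ge2$ put $y=\mathcal A_{j+1}(x-1)\ge2$, so that $m\le\mathcal A_j(y)$. Let $\Gamma$ be the multiples of $y$. By the claim for $j$ and Lemma 4.1, $T_\Gamma$ has a network of depth at most $2j$ whose cost per knot is at most

$$
(2\log_2y+10)^2+1\le73y .
$$

Its total cost is thus at most $73m$. Each segment has fewer than $y$ knots, so the induction on $x$ applies to it. Gluing gives all three properties. ∎

### B. From a Network to Three Clusters

For the rest of this section, $\delta>0$ is at most a sufficiently small absolute multiple of $1/(N\kappa)$. The symbol $\mathcal O(\delta)$ denotes a scalar or a linear map of norm at most an absolute constant times $N\kappa\delta$. We will use the elementary estimate

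$$
|a|^2+|a'+\mathcal O(\delta)a|^2=(1+\mathcal O(\delta))\,(|a|^2+|a'|^2). \tag{7}
$$

**Theorem 4.3.** *Suppose every chain with at most $N$ knots has a network of depth at most $d$ and cost at most $b$ per knot, where $b,d$ are positive integers. Put $w=b+2$. Then $S$ has a preconditioner $M$ with at most $24w^2N$ nonzero blocks such that every eigenvalue of $MS$ is $1+\mathcal O(\delta)$ times one of*

$$
1,\qquad\delta^{2d+2},\qquad\delta^{2d+4}.
$$

*If all fan-ins and fan-outs are at most $\varphi$, then each row of $M$ has $O(w^2\varphi^2)$ nonzero blocks.*

*Proof.* If $N<w$, take $M=S^{-1}$. Otherwise apply Lemma 3.1 with $\Gamma$ the multiples of $w$, so that $m=\lfloor N/w\rfloor$.

*Step 1: a companion chain.* Put $\tau=1/(2\kappa)$. Block Cholesky factorization gives $\Sigma=L^TL+\tau I$ with $L$ square and block bidiagonal. Define

$$
T=LL^T+\tau I .
$$

This matrix is block tridiagonal and has the same spectrum as $\Sigma$, so it is a chain. Take a network for $T$, with matrix $H$. Then $HH^T=T^{-1}$ and $L^TT^{-1}L=I-\tau\Sigma^{-1}$. In particular $\|H^{-1}\|\le1$ and $\|H^TL\|\le1$. Completing the square gives, for all $z$ and $c$,

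$$
|L^Tz+c|^2+\tau|z|^2=|H^{-1}z+H^TLc|^2+\tau|c|^2_{\Sigma^{-1}}. \tag{8}
$$

*Step 2: the preconditioner.* The network has at most $(b+1)m\le N-m$ nodes. Assign a slot to each. From now on, the input slots $f$, the gate slots $y$ and the unused slots $v$ are independent variables. Let $z$ denote the output slots among $y$.

Give the inputs level $\ell=0$ and the outputs level $\ell=d$. Give every other gate the length of a longest path ending at it. Levels increase strictly along wires. Define the residuals

$$
e_g=y_g-\sum_{u\to g}\delta^{\ell(g)-\ell(u)}C_{gu}y_u ,
$$

where $y_u$ means $f_u$ at an input. Let $\widehat M$ be the matrix of the form

$$
|v|^2+|e|^2+\big|\delta L^Tz+\delta^{d+2}\tau^{-1/2}c\big|^2+\tau\delta^2|z|^2. \tag{9}
$$

A gate of fan-in $k$ contributes at most $(k+1)^2\le4k^2$ blocks. The last two terms contribute at most $9m$ blocks. Thus $\widehat M$ has at most $N+4bm+9m\le6N$ nonzero blocks. Under the extra hypothesis it has $O(\varphi^2)$ in each row. Lemma 3.1 gives the sparsity claims.

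*Step 3: the spectrum.* There are at most $N$ wires, and each scaled coefficient has norm at most $\delta\sqrt\kappa$. Hence $e=y-Xy-X_0f$, where $X$ and $X_0$ are $\mathcal O(\delta)$.

When $e=0$, each gate holds $\delta^{\ell(g)}$ times its value in the original network. By linearity,

$$
z=\delta^dHf+Je,\qquad\|J\|\le\|(I-X)^{-1}\|\le2 .
$$

Put $\hat c=\Sigma^{-1/2}c$ and

$$
\hat f=f+\delta\tau^{-1/2}H^TLc=f+\mathcal O(\delta)\hat c .
$$

Apply (8) to the pair $(\delta z,\ \delta^{d+2}\tau^{-1/2}c)$. The form (9) becomes

$$
|v|^2+|e|^2+\big|\delta^{d+1}\hat f+\delta H^{-1}Je\big|^2+\delta^{2d+4}|\hat c|^2 .
$$

By (7), with $a=e$ and $a'=\delta^{d+1}\hat f$, this equals

$$
(1+\mathcal O(\delta))\big(|v|^2+|e|^2+\delta^{2d+2}|\hat f|^2+\delta^{2d+4}|\hat c|^2\big). \tag{10}
$$

The map $(v,y,f,\hat c)\mapsto(v,e,\hat f,\hat c)$ is $I+\mathcal O(\delta)$. It is therefore invertible, and (10) shows that $\widehat M$ is positive definite. For the same reason, the form (4) equals

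$$
(1+\mathcal O(\delta))\big(|v|^2+|e|^2+|\hat f|^2+|\hat c|^2\big). \tag{11}
$$

The comparison principle applied to (10) and (11) completes the proof. ∎

### C. The Iteration Bound

It remains to remove the factor $24w^2$ from the memory. We use the odd–even structure that also underlies the stair. Subscripts $\mathrm o$ and $\mathrm e$ denote the odd and even knots, so $S_{\mathrm{oo}}$ is block diagonal.

**Lemma 4.4.** *Let $S'$ be the Schur complement of a chain $S$ on its even knots. Let $M'$ be SPD with $\lambda_{\max}(M'S')\le2\delta^2\mu$, and put $M=\mu S_{\mathrm{oo}}^{-1}\oplus M'$. Then every eigenvalue of $MS$ is $1+\mathcal O(\delta)$ times either $\mu$ or an eigenvalue of $M'S'$.*

*Proof.* Put $B=S_{\mathrm{eo}}S_{\mathrm{oo}}^{-1/2}$, $a=S_{\mathrm{oo}}^{-1/2}r_{\mathrm o}$ and $c=r_{\mathrm e}-Ba$. Then

$$
r^TS^{-1}r=|a|^2+|c|^2_{S'^{-1}},\qquad r^TMr=\mu|a|^2+|c+Ba|^2_{M'} .
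$$

We have $BB^T\preceq S_{\mathrm{ee}}\preceq I$ and $\|M'\|\le2\kappa\delta^2\mu$. Hence $M'^{1/2}Ba=\mathcal O(\delta)\sqrt\mu\,a$. By (7),

$$
r^TMr=(1+\mathcal O(\delta))\big(\mu|a|^2+|c|^2_{M'}\big),
$$

and the comparison principle applies. ∎

**Theorem 4.5.** *There are absolute constants $C$ and $s_0$ such that the following hold for every SPD block tridiagonal $S$ and every $0<\varepsilon\le1/2$.*

1. *For every integer $s\ge3$, there is a preconditioner $M$ with at most $(s-1)N$ nonzero blocks and*
$$\operatorname{it}(M,S,\varepsilon)\le C\,\alpha_s(N).$$
2. *For every integer $s\ge s_0$, there is a preconditioner $M$ with at most $s$ nonzero blocks in each row and*
$$\operatorname{it}(M,S,\varepsilon)\le C\,(1+\log N/\log s).$$

*In both cases $\kappa(MS)\le(N\kappa(S)/\varepsilon)^{O(k)}$, where $k$ is the stated iteration bound.*

*Proof.* *Part 1.* Apply Lemma 4.2 with $x=s$ and $j=\alpha_s(N)$, and then apply Lemma 4.1. Every chain with at most $N$ knots then has a network of depth at most $d=2\alpha_s(N)$ and cost at most $b=O(\log^2s)$ per knot. Choose an absolute integer $\nu$ such that

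$$
24(b+2)^2\,2^{-\nu}\le s-2\qquad\text{for all }s\ge3 .
$$

Pass to the Schur complement on the even knots $\nu$ times, allowing the chain to become empty. Apply Theorem 4.3 to the remaining chain. Then undo the eliminations by Lemma 4.4, with $\mu=\delta^{-2},\delta^{-4},\dots,\delta^{-2\nu}$ in turn. Each eliminated knot adds one diagonal block, so $M$ has at most $N+(s-2)N$ nonzero blocks.

Every eigenvalue of $MS$ is within relative distance $C_1N\kappa\delta$ of one of the numbers

$$
\delta^{-2\nu},\ \dots,\ \delta^{-2},\ 1,\ \delta^{2d+2},\ \delta^{2d+4},
$$

where $C_1$ is absolute. Enlarging $C_1$ if necessary, we may take $\theta=\varepsilon/(C_1N\kappa)$ and $\delta=\theta^2$. The clusters then have relative radius at most $\theta$. Their centers are $\theta^{a_1}>\dots>\theta^{a_{\nu+3}}$, where every difference $a_{i+1}-a_i$ equals $4$ except for one that equals $4d+4$. This proves the bound on $\kappa(MS)$.

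Define integers $k_i$, starting from the last, and a polynomial $p$ by

$$
k_i=1+\sum_{l>i}k_l\,(a_l-a_i+1),\qquad p(x)=\prod_i\big(1-x/\theta^{a_i}\big)^{k_i}.
$$

On cluster $i$, the quantity $|1-x/\theta^{a_l}|$ is at most $1$ for $l<i$, at most $\theta$ for $l=i$, and at most $\theta^{-(a_l-a_i+1)}$ for $l>i$. Hence $|p|\le\theta\le\varepsilon$ on the spectrum.

The last two exponents $k_i$ are $6$ and $1$. In the formula for any other $k_i$, the difference $4d+4$ multiplies only these two exponents. Since $\nu$ is absolute, every $k_i$ is $O(d)$. Thus $\deg p=O(d)$, and (2) gives the iteration bound.

*Part 2.* Fix an integer $t\ge2$. For a chain with $m$ knots, let $\Gamma$ be the multiples of $t$. Use direct networks on the segments, recurse on $T_\Gamma$, and glue. The resulting network has depth at most $1+\log_tm$ and at most $2m$ gates. Its fan-ins and fan-outs are at most $2t$, so its cost per knot is $O(t^2)$.

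Theorem 4.3 gives a preconditioner with at most $C_2t^6$ blocks per row, where $C_2$ is absolute. Take $t=\lfloor(s/C_2)^{1/6}\rfloor$, and choose $\delta$ and $p$ as in Part 1 with $\nu=0$. ∎

## V. Lower Bounds

In this section we show that Theorem 4.5 is optimal for every regular problem. We first prove that a matrix which is sparse plus low rank on most rows cannot approximate $S^{-1}$. We then show that a few PCG iterations can produce only such matrices.

**Lemma 5.1.** *Let $S$ be $K$-regular, and let $q,t$ be positive integers with $N\ge48qt$. Suppose that a matrix $X$ agrees with $Y+W$ on at least $N/2$ block rows, where $Y$ has at most $t$ nonzero blocks per row and $\operatorname{rank}W<nN/(192qt)$. Then there are vectors $r\ne0$ and $r'$ with*

$$
r'^TXr=0,\qquad|r-r'|_{S^{-1}}\le\frac{10\sqrt K}{q}\,|r|_{S^{-1}} .
$$

*Proof.* Call the rows of agreement *good*. Choose $p\ge N/(8t)$ disjoint intervals, called *cells*, each containing exactly $2t$ good knots. Mark one good row in each cell.

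The marked rows of $Y$ have nonzero blocks in at most $tp$ columns. Therefore at least $p/2$ cells contain a column in which all marked rows of $Y$ vanish. Keep these cells, and mark one such column in each.

Arrange the kept cells into groups of $3q$ consecutive cells, discarding any remainder. There are at least $N/(96qt)$ groups, and they span disjoint intervals. At least half of the groups span at most $192qt$ knots each. Keep only those groups.

For each kept group $g$, choose $v_g\in\mathbb R^n$. Let $r$ equal $v_g$ at the marked columns of the first $q$ cells of $g$, and $-v_g$ at the marked columns of its last $q$ cells. Let $r$ vanish elsewhere. These vectors form a space of dimension at least $nN/(192qt)$, so we can choose $r\ne0$ with $Wr=0$. Define $r'$ from the same $v_g$, using the marked rows instead of the marked columns. Then $r'^TXr=r'^TYr=0$.

To compare the norms, use the identity

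$$
|r|^2_{\Delta^{-1}}=\sum_i\Big|\sum_{j\ge i}r_j\Big|^2 .
$$

On the middle $q$ cells of group $g$, which contain at least $2qt$ knots, the tail sums of $r$ have norm $q|v_g|$. The tail sums of $r-r'$ have norm at most $|v_g|$ on the span of $g$, and vanish outside the kept groups. Hence

$$
|r|^2_{\Delta^{-1}}\ge2q^3t\sum_g|v_g|^2,\qquad|r-r'|^2_{\Delta^{-1}}\le192qt\sum_g|v_g|^2 .
$$

The ratio of the second squared norm to the first is at most $96/q^2$. Replacing $\Delta$ by $S$ multiplies this ratio by at most $K$. ∎

**Lemma 5.2.** *Let $x\ge4$ be an integer. Let $X=X_d\cdots X_1$ be a product of possibly rectangular block matrices, each with at most $xN$ nonzero blocks. Then there is a positive integer $t\le\mathcal A_{2d-1}(x)$ such that, outside at most $N/x$ block rows, $X$ agrees with $Y+W$, where $Y$ has at most $t$ nonzero blocks per row and $\operatorname{rank}W\le nN/(xt)$.*

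*Proof.* For $d=1$ take $t=x^2\le2^x$ and $W=0$, and discard the rows with more than $t$ nonzero blocks.

For $d\ge2$ put $F=\mathcal A_{2d-3}$ and define thresholds

$$
y_0=x,\qquad y_{i+1}=2x^2F(2xy_i)\qquad(0\le i<2x^2).
$$

The block rows of $X_{d-1}$ and the block columns of $X_d$ share an index set. Define the *degree* of an index as the number of nonzero blocks in its row of $X_{d-1}$. For some $i$, the columns of $X_d$ with degree in $(y_i,y_{i+1}]$ contain at most $N/(2x)$ nonzero blocks. Discard the rows containing those blocks.

On the remaining rows, $X_dX_{d-1}$ is the sum of two contributions. The indices of degree above $y_{i+1}$ contribute a matrix of rank at most

$$
\frac{nxN}{y_{i+1}}=\frac{nN}{2xF(2xy_i)}. \tag{12}
$$

The indices of degree at most $y_i$ contribute a matrix $X'$ with at most $xy_iN$ nonzero blocks.

Apply the induction hypothesis to $X'X_{d-2}\cdots X_1$ with parameter $2xy_i$. It gives $t\le F(2xy_i)$, at most $N/(2x)$ further discarded rows, and a term of rank at most $nN/(2xt)$. The quantity (12) is also at most $nN/(2xt)$. This proves the required decomposition.

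It remains to bound $t$. For $u\ge4$ we have $2u^3\le2^{2^u}\le F(F(u))$. Therefore $y_{i+1}$ is at most the fifth iterate of $F$ at $y_i$. Also $x$ is at most the $x$-th iterate of $F$ at $1$. It follows that

$$
t\le y_{2x^2}\le\mathcal A_{2d-2}(11x^2)\le\mathcal A_{2d-1}(x).
$$

The last step uses (3) and $\mathcal A_{2d-1}(x-1)\ge\mathcal A_3(x-1)\ge2^{x+12}\ge11x^2$. ∎

**Theorem 5.3.** *For every $K$ there is $c>0$ with the following property. Let $S$ be $K$-regular, let $M$ be any preconditioner, let $s\ge3$ be an integer, and put $k=\operatorname{it}(M,S,1/2)$.*

1. *If $M$ has at most $sN$ nonzero blocks, then $k\ge c\,\alpha_s(N)$.*
2. *If $M$ has at most $s$ nonzero blocks per row, then $k\ge c\,(1+\log N/\log s)$.*
3. *If $M$ has block bandwidth at most $s$, then $k\ge cN/s$.*
4. *If $M$ has at most $sN$ nonzero blocks, then $\kappa(MS)\ge cN^2/s^2$.*

*Proof.* We have $k\ge1$. Write the polynomial in (2) as $p(\xi)=1-\xi\sum_{i<k}\phi_i\xi^i$, and put

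$$
X=\sum_{i<k}\phi_i(MS)^iM .
$$

Then $\|I-S^{1/2}XS^{1/2}\|\le1/2$. For Parts 1–3 fix $q=\lfloor30\sqrt K\rfloor+1$. This $X$ cannot satisfy the hypotheses of Lemma 5.1. If it did, we would obtain the contradiction

$$
\tfrac12|r|^2_{S^{-1}}\le r^TXr=(r-r')^TXr\le\frac{15\sqrt K}{q}|r|^2_{S^{-1}}<\tfrac12|r|^2_{S^{-1}} .
$$

*Part 1.* Evaluate $Xr$ by multiplying alternately by $M$ and $S$ while carrying a running sum. This expresses $X$ as a product of $2k$ matrices, each with at most $3sN$ nonzero blocks.

Apply Lemma 5.2 with $x=200qs$. The resulting decomposition meets the conditions on rows and rank in Lemma 5.1. The remaining hypothesis of that lemma must fail, so

$$
N<48qt\le x\,\mathcal A_{4k-1}(x)\le\mathcal A_{4k-1}(2x).
$$

Put $j=\lceil\log_{4/3}(400q)\rceil$. Since $2^{u-1}\ge4u/3$ for $u\ge3$, applying (3) $j$ times gives $\mathcal A_{4k-1+j}(s)\ge\mathcal A_{4k-1}(2x)$. Hence $\alpha_s(N)\le4k+j\le(4+j)k$.

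*Parts 2 and 3.* Each row of $X$ has at most $t$ nonzero blocks, where $t=(3s)^k$ in Part 2 and $t=2k(s+1)$ in Part 3. Taking $W=0$ shows that $N<48qt$. Together with $k\ge1$, this gives both bounds.

*Part 4.* We may assume $N\ge96s$. At least half of the rows of $M$ have at most $2s$ nonzero blocks. Apply Lemma 5.1 to $M$ itself, with $t=2s$, $W=0$ and $q=\lfloor N/(96s)\rfloor$. Since $r'^TMr=0$,

$$
\lambda_{\min}(MS)\,|r|^2_{S^{-1}}\le|r|_M^2\le|r-r'|_M^2\le\frac{100K}{q^2}\,\lambda_{\max}(MS)\,|r|^2_{S^{-1}} .
$$

Thus $\kappa(MS)\ge q^2/(100K)$. ∎

Parts 1–3, Theorem 4.5 and the stair estimate in Section II-C prove the table in the introduction. Parts 2 and 4 also show that the preconditioner of Theorem 3.2 has the optimal order of iterations among those with bounded rows, at a fixed tolerance. Its condition number is within a factor $O(N^\eta)$ of the best possible for linear memory.

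## VI. Conclusion and Future Work

We have determined, up to constant factors, the number of PCG iterations that a single sparse preconditioner can achieve on regular trajectory optimization problems. With the memory of the symmetric stair, the answer is $\Theta(\alpha(N))$. With a sufficiently large constant number of blocks in each row, it is $\Theta(\log N)$. Both upper bounds hold for all positive definite block tridiagonal systems.

We have not analyzed rounding errors or run numerical experiments. Building the preconditioner of Theorem 4.5 also involves a direct factorization, so Theorem 3.2 is the natural starting point for an implementation. Two theoretical questions remain open. The first is whether $O(\alpha(N))$ iterations are compatible with a condition number bounded by a fixed power of $N$. The second is whether the clusters can be collapsed to points, which would give exact termination.
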